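\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CR}{\mathcal{C}_{\mathbb{R}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Systemic Optimal Risk Transfer in Clusters of Three}
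\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In an unconstrained Systemic Optimal Risk Transfer Equilibrium (SORTE), as in B\"uhlmann's risk exchange, the terminal payments of $N$ agents clear in the system as a whole. We show that clusters of at most three agents are asymptotically enough, provided that cash is redistributed at the initial time and the clusters may depend on the scenario. If absolute risk aversions and equilibrium payments are bounded, a \emph{total} subsidy $O(1/N)$ then gives every agent at least the expected utility of the unconstrained SORTE, whatever the dependence among the risks. The $N$ pricing measures of the constrained SORTE are within total relative entropy $O(1/N)$ of the unconstrained one.

For the same class of systems, with payments bounded by one, we study the worst case trade-off between the cluster size $k$ and the average cash position. The subsidy is of order $N$ if the latter is below $1/(2k)$. It is $O(1/N)$ above a level that is finite for every $k\geq3$ and asymptotic to $1/(2k)$ as $k\to\infty$. For pairs, even with unlimited cash, its exact order is $N^{1/5}$. For clusters fixed in advance it is $N/k$.
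\end{abstract}

\section{Introduction}

How large must the groups in which risk is exchanged be, if a system is to do as well as under unrestricted exchange? We study this question in the one period model of Biagini, Doldi, Fouque, Frittelli and Meyer-Brandis \cite{sorte}. There are $N$ \textbf{agents}, with utility functions $u_n$ and \textbf{risks} $X^n$, and a \textbf{central bank} (CB) that distributes a budget $A$ among them at the initial time. We first describe three ways of organizing the exchange. Formal statements follow in Section \ref{secnotions}.

\begin{enumerate}
\item \textbf{Exchange among all agents.}

The unconstrained SORTE of \cite{sorte} consists of initial budgets $\widehat a^n$, a pricing measure $\hQ$, and an allocation $\widehat{\bY}$ that maximizes $\sum_n\E[u_n(X^n+Y^n)]$ subject to $\sum_nY^n=A$. The terminal payments $\widehat y^n:=\widehat Y^n-\widehat a^n$ add up to zero, but typically no smaller group of them does. Hence, as pointed out in \cite{sorte}, the agents must trust the whole system, or the CB must enforce the payments.

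\item \textbf{Fixed clusters.}

To limit this mutual dependence, \cite{bffm} and \cite{sorte} split the agents into clusters and require terminal payments to clear inside each cluster. Diversification is then partly lost, and the pricing measure splits into a vector of different measures.

\item \textbf{Scenario-dependent clusters.}

It is also proposed in \cite[Example 4.20]{sorte} to let the partition depend on the scenario. We use the following strict form of this idea. At the initial time the CB gives agent $n$ a deterministic amount $b^n$. At the terminal time it only announces a partition $\bI(\omega)$. No money moves between clusters, so that
\begin{equation}\label{clearing}
\sum_{n\in I}Y^n(\omega)=\sum_{n\in I}b^n\qquad\text{for every }I\in\bI(\omega).
\end{equation}
\end{enumerate}

In Items 1 and 2, initial cash decides how welfare is distributed. In Item 3 it has a second role: it decides which groups are able to clear.

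\begin{example}\label{exintro}
Let the agents be identical and $A=0$. One of them, chosen at random, suffers a unit loss. In the SORTE this agent receives $1-1/N$ and each of the others pays $1/N$. With $\mathbf b=\mathbf0$, no proper subgroup satisfies \eqref{clearing}. Now let the first $N-1$ agents hand $1/N$ each to agent $N$ at the initial time. At the terminal time agent $N$ is paired with the victim, if that is another agent, and everybody else stays alone. The SORTE is reached exactly.
\end{example}

This construction relies on the special form of the risks. Our main result is that, with three agents per cluster, no special form is needed. Suppose that the absolute risk aversions are at most $\alpha$ and that $|\widehat y^n|\leq1$. Then there are bounded cash positions and scenario-dependent clusters of at most three agents with which every agent reaches the expected utility of the unconstrained SORTE, once $O(1/N)$ is added to the budget of the \emph{whole system} (Theorems \ref{thmsettle} and \ref{thmsorte}). Nothing is assumed on the dependence among the risks. If the payments are unbounded but satisfy a uniform exponential moment bound, the same holds with $O(\log^2N/N)$.

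We also show that each ingredient is needed. Write $b^n=\widehat a^n+d^n+s/N$ with $\sum_nd^n=0$. We call $s$ the \textbf{subsidy} and $\frac1N\sum_n|d^n|$ the \textbf{liquidity}. The table gives the subsidy needed to restore the unconstrained systemic utility, in the worst case over the above class of systems, as $N\to\infty$ (Theorems \ref{thmphase} and \ref{thmpairs}).

\begin{center}
\begin{tabular}{lll}
\hline
clusters & allowed liquidity $L$ & subsidy\\
\hline
fixed, size $\leq k$ & unlimited & $\asymp N/k$\\
scenario-dependent, size $\leq k$ & $L=0$ & $\asymp N/k^2$\\
scenario-dependent, size $\leq k$ & $L<1/(2k)$ & $\asymp N$\\
scenario-dependent, size $\leq k$, $k\geq3$ & $L>L_k$ & $O(1/N)$\\
scenario-dependent, size $\leq 2$ & any $L$ & $\asymp N^{1/5}+N(1+L)^{-4}$\\
\hline
\end{tabular}
\end{center}

Here $L_k$ is finite for every $k\geq3$, and $2kL_k\to1$ as $k\to\infty$. In the third and fourth rows the constants may depend on $k$ and $L$. Thus liquidity and cluster size are substitutes, with an asymptotically sharp threshold at $kL=1/2$, and three is the smallest size for which the worst case subsidy can vanish.

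\begin{remark}
The idea is to draw the cash positions at random, before the scenario is known. Whatever the payments turn out to be, most of the surpluses $d^n-\widehat y^n$ are then spread evenly over an interval. They can be matched in nearly opposite pairs. These pairs form a reserve that absorbs all the remaining agents, three at a time. If only pairs are allowed, the empirical distribution of the surpluses must be nearly symmetric, and cash cannot fully offset a skewness whose sign is unknown in advance.

The results are asymptotic. Our constants are large, and we have not tried to optimize them. The CB needs to observe the scenario in order to form the clusters. For clusters of three we do not determine the exact order of the subsidy, which lies between $N^{-3}$ and $N^{-1}$ (Remark \ref{remgap}).
\end{remark}

\textbf{Review of literature:} Risk exchange equilibria go back to Borch \cite{Borch} and B\"uhlmann \cite{Buhlmann}. Existence and uniqueness of a SORTE for a given constraint set are proved in \cite{sorte}, and for multivariate utilities in Doldi and Frittelli \cite{DF}. These papers do not optimize over the constraint set. The gain from enlarging a fixed pool is studied by Knispel et al.\ \cite{KLS}, and risk sharing on fixed networks by Charpentier et al.\ \cite{Charpentier} and Fogarty et al.\ \cite{Fogarty}. In Chiappori and Reny \cite{CR}, pairs are formed before the risks are realized.

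That small groups can realize almost all gains from trade is a classical theme; see Hammond et al.\ \cite{HKW} and, for blocking coalitions, Barman and Echenique \cite{BE}. There the groups grow as the tolerated error decreases. Here their size stays at three while the aggregate loss vanishes. Money as a means of decentralizing exchange is studied by Ostroy and Starr \cite{OS}, whose traders meet many partners in sequence. Independent noise is used as a catalyst, for stochastic dominance, by Pomatto et al.\ \cite{PST}.

Splitting a distribution into groups of constant sum is the subject of complete mixability (Wang and Wang \cite{WW}, Wang \cite{Wang}) and of perfect packing (Coffman and Lueker \cite{CL}). For instance, Puccetti et al.\ \cite{PWW} prove that a density on $[a,b]$ bounded below by $3/(k(b-a))$ is $k$-completely mixable. In those works the distribution is given. We must modify, with one cash vector, empirical distributions that are arbitrary and not yet known.

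Our Lemma \ref{lemabsorb} is an instance of the absorption method of R\"odl et al.\ \cite{RRS}. Its closest relative is \cite[Lemma 2.4]{MP}, in which M\"uyesser and Pokrovskiy use triples in a finite group to turn a zero-sum set into a set closed under $x\mapsto-x$. The upper bound for pairs uses order statistics in the manner of Bobkov and Ledoux \cite{BL}. The first two rows of the table are elementary and are included for comparison.

\section{Notations}

Let $[N]:=\{1,\dots,N\}$. For $\mathbf x\in\R^N$ and $\emptyset\neq I\subseteq[N]$ we set
\[
x(I):=\sum_{n\in I}x^n,\qquad \bar x_I:=\frac{x(I)}{|I|},\qquad \HH:=\{\by\in[-1,1]^N\mid y([N])=0\}.
\]
We use the functions $\psi(x):=e^{-x}-1+x$ and $\chi(x):=\min(x^2,|x|)$, and the relative entropy $H(Q,Q'):=E_Q[\log(\dd Q/\dd Q')]$. The symbol $\E$ denotes expectation on $(\Omega,\mathcal F,P)$. The symbols $\mathsf P$ and $\mathsf E$ refer to auxiliary randomness that appears only in proofs. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $\alpha$ and may change from line to line.

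A \emph{system} consists of a probability space, utilities $u_1,\dots,u_N$, risks $\mathbf X$ and a budget $A\in\R$ that satisfy the following.

\begin{assumption}\label{A}
\begin{enumerate}
\item[(a)] Each $u_n:\R\to\R$ is twice continuously differentiable, with $u_n'>0$ and $0<-u_n''/u_n'\leq\alpha$.
\item[(b)] As in \cite{sorte}, $u_n(x)/x$ tends to $+\infty$ as $x\to-\infty$ and to $0$ as $x\to+\infty$. With $v_n(t):=\sup_x(u_n(x)-xt)$ and for each $Q\ll P$, the finiteness of $\E[v_n(\lambda\,\dd Q/\dd P)]$ does not depend on $\lambda>0$.
\item[(c)] $\mathbf X$ belongs to the Orlicz heart $M^\Phi$, that is, $\E[u_n(-t|X^n|)]>-\infty$ for all $n$ and $t>0$.
\end{enumerate}
\end{assumption}

Let $\CR$ be the set of random vectors whose sum is a.s.\ constant. We call $\B\subseteq\CR$ \emph{admissible} if it is a convex cone, is closed in probability, satisfies $\B+\R^N=\B$, and is closed under truncation. The last condition means that each $\bY\in\B$ remains in $\B$, for all large $m$, when it is replaced on $\{\max_n|Y^n|\geq m\}$ by a fixed vector of $\R^N$ with the same sum. Put
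\[
\pi_\B(A):=\sup\Big\{\sum_n\E[u_n(X^n+Y^n)]\ \Big|\ \bY\in\B\cap M^\Phi,\ Y([N])\leq A\Big\}.
\]
The next theorem contains all that we use about the SORTE.

\begin{theorem}[{\cite[Theorems 4.5, 4.12 and 4.17]{sorte}}]\label{thmsource}
For every system and every admissible $\B$ there is a unique SORTE $(\bY,\mathbf Q,\mathbf a)$. It satisfies $\bY\in\B$, $Y([N])=a([N])=A$, $Q^n\sim P$, $a^n=E_{Q^n}[Y^n]$ and, for some $\lambda>0$,
\begin{equation}\label{foc}
u_n'(X^n+Y^n)=\lambda\frac{\dd Q^n}{\dd P},\qquad \sum_n\E[u_n(X^n+Y^n)]=\pi_\B(A)\in\R.
\end{equation}
Moreover $\sum_nE_{Q^n}[Z^n]\leq0$ for all bounded $\mathbf Z\in\B$ with sum zero. In particular, the $Q^n$ coincide if $\B=\CR$.
\end{theorem}

For $\B=\CR$ we write $\widehat\bY,\hQ,\widehat{\mathbf a},\widehat\lambda$ and $\pi(A)$, and we set
\[
\widehat\by:=\widehat\bY-\widehat{\mathbf a},\qquad W^n:=X^n+\widehat Y^n .
\]

\section{On several notions of Clustering}\label{secnotions}

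\subsection{Scenario-dependent clusters}

\begin{definition}
A \textbf{$k$-clustering} is a measurable map $\bI$ from $\Omega$ to the partitions of $[N]$ into sets of at most $k$ elements. It is \textbf{fixed} if it is constant. We denote by $\B(\bI)$ the set of random vectors $\bY$ that satisfy \eqref{clearing} a.s.\ for some $\mathbf b\in\R^N$.
\end{definition}

\begin{lemma}
$\B(\bI)$ is admissible.
\end{lemma}

\begin{proof}
It is a linear subspace of $\CR$ that contains $\R^N$. The linear map $\bY\mapsto(1_{\{I\in\bI\}}Y(I))_{I\subseteq[N]}$ is continuous in probability. The image of $\R^N$ is finite dimensional, hence closed, and $\B(\bI)$ is its preimage. Finally, \eqref{clearing} is preserved when $\bY$ is replaced by $\mathbf b$ on any event.
\end{proof}

\begin{remark}
In \cite[Example 4.20]{sorte} the cluster totals may be chosen anew on each cell of a finite partition of $\Omega$. With a fine enough partition, even singletons then approximate any allocation. Our space $\B(\bI)$ is contained in the corresponding set of \cite{sorte}, and our lower bounds concern $\B(\bI)$ only.
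\end{remark}

\begin{remark}
The SORTE for $\B(\bI)$ is local. For every event $F$ on which $n$ and $m$ share a cluster, the exchange of $\pm1_F$ between them belongs to $\B(\bI)$. By Theorem \ref{thmsource}, their marginal utilities agree on $F$. Once the partition is announced, each cluster $I$ therefore divides its own resources $X(I)+b(I)$ by Borch's rule.
\end{remark}

\subsection{Clusters of three}

Our first theorem involves no preferences.

\begin{theorem}\label{thmsettle}
There is an absolute constant $C_0$ with the following property. Let $N\geq C_0$ and $R>0$. Let $Q$ be a probability measure and $\by$ a random vector with values in $R\HH$. Then there exist a deterministic $\bd\in C_0R\HH$, a $3$-clustering $\bI$, an event $F$ with $Q(F)\leq e^{-N/C_0}$, and a random vector $\widetilde\by$ such that
\[
\widetilde y(I)=d(I)\ \text{ for all }I\in\bI,\qquad
\max_n|\widetilde y^n-y^n|\leq\frac{C_0R}{N}\ \text{ on }F^c,\qquad
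\widetilde\by=\mathbf0\ \text{ on }F.
\]
\end{theorem}

\begin{theorem}\label{thmsorte}
Consider a system with $N\geq C_0$ and $|\widehat y^n|\leq R$ for all $n$. There is a $3$-clustering $\bI$ such that the following holds with $\varepsilon_N=C(\alpha,R)/N$.
\begin{enumerate}
\item[(a)] Some bounded $\bY\in\B(\bI)$ with $Y([N])\leq A+\varepsilon_N$ satisfies
\[
\E[u_n(X^n+Y^n)]\geq\E[u_n(X^n+\widehat Y^n)]\qquad\text{for every }n.
\]
\item[(b)] The pricing measures $Q^1,\dots,Q^N$ of the SORTE for $\B(\bI)$ with budget $A$ satisfy
\[
\sum_{n=1}^NH(\hQ,Q^n)\leq\alpha\,\varepsilon_N .
\]
\end{enumerate}
If $|\widehat y^n|\leq R$ is replaced by $E_{\hQ}[\exp(2\alpha|\widehat y^n|)]\leq B$, then (a) and (b) hold with $\varepsilon_N=C(\alpha,B)\log^2N/N$.
\end{theorem}

\begin{remark}
Suppose that all risk aversions lie in $[\alpha_0,\alpha]$, with $\alpha_0>0$. If $|X^n|\leq r$, one may take $R=2r(1+\alpha/\alpha_0)$. Indeed, let $\log(\dd\hQ/\dd P)$ differ by $t\geq0$ between two scenarios. By \eqref{foc}, all the $W^n$ move in the same direction, by amounts between $t/\alpha$ and $t/\alpha_0$. Their sum moves by at most $2Nr$, so $t\leq2\alpha r$. The exponential moment condition covers exponential utilities with jointly Gaussian risks of bounded variance. In that case, by \cite[Section 3.5]{sorte}, the $\widehat y^n$ are centered Gaussian under $\hQ$ with bounded variance.
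\end{remark}

\begin{remark}
The proof of (a) only uses that each $u_n'(W^n)$ is a positive multiple of $\dd\hQ/\dd P$. It therefore applies to a B\"uhlmann equilibrium with bounded payments, and the subsidized allocation inherits its individual rationality. Also, (a) says that the systemic risk measure of \cite{bffm} with acceptance level $\pi(A)$ increases by at most $\varepsilon_N$ when $\CR$ is replaced by $\B(\bI)$.
\end{remark}

\subsection{Cluster size and liquidity}

We now choose the monetary unit so that $R=1$.

\begin{definition}\label{defcost}
Let $L\in[0,\infty]$. A subsidy $s\geq0$ is \textbf{$(k,L)$-sufficient} for a system if there are a $k$-clustering $\bI$, a vector $\bd\in\R^N$ with $d([N])=0$ and $\frac1N\sum_n|d^n|\leq L$, and $\bY\in M^\Phi$ such that
\[
\eqref{clearing}\text{ holds a.s.\ with }b^n=\widehat a^n+d^n+\frac sN,\qquad\sum_n\E[u_n(X^n+Y^n)]\geq\pi(A).
\]
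We denote by $\Delta_N(k,L)$ the supremum, over all systems of $N$ agents with $\max_n|\widehat y^n|\leq1$, of the infimum of the $(k,L)$-sufficient subsidies. We define $\Delta_N^{\rm fix}(k)$ in the same way, with fixed clusterings and $L=\infty$.
\end{definition}

\begin{theorem}\label{thmphase}
Let $k\geq2$.
\begin{enumerate}
\item[(i)] $cN/k\leq\Delta_N^{\rm fix}(k)\leq CN/k$ for $N\geq2k$.
\item[(ii)] $\Delta_N(k,0)\leq CN/k^2$ for $N\geq k$. If $L<1/(2k)$, then
\[
\liminf_{N\to\infty}\frac{\Delta_N(k,L)}N\geq c\Big(\frac1{2k}-L\Big)^2 .
\]
\item[(iii)] There is an absolute constant $C_1$ such that, if $k\geq3$ and $L\geq C_1/k$, then $\Delta_N(k,L)\leq Ck/N$ for all $N\geq N_0(k)$.
\item[(iv)] For every $\eta>0$ there is $k_0$ such that, if $k\geq k_0$ and $L\geq(1+\eta)/(2k)$, then $\Delta_N(k,L)=O(1/N)$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

Hence the critical liquidity $L_k:=\inf\{L\mid\Delta_N(k,L)=O(1/N)\}$ lies in $[1/(2k),C_1/k]$ for $k\geq3$, and $2kL_k\to1$.

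\begin{theorem}\label{thmpairs}
For all $N$ larger than an absolute constant and all $L\in[0,\infty]$,
\[
c\Big(N^{1/5}+\frac N{(1+L)^4}\Big)\leq\Delta_N(2,L)\leq C\Big(N^{1/5}+\frac N{(1+L)^4}\Big).
\]
\end{theorem}

All constructions are given in Section \ref{secproof}. The lower bounds come from exponential utilities and are proved in Section \ref{secexp}.

\section{Proof of Theorems \ref{thmsettle} and \ref{thmsorte} and of the upper bounds}\label{secproof}

\subsection{Scheme of the proof}

Given payments $\by$ and cash $\bd$, we call $\bz:=\bd-\by$ the vector of \emph{surpluses}.
\begin{enumerate}
\item Lemma \ref{lemutility} and Corollary \ref{coraverage} reduce the problem to a combinatorial one. For fixed $\by\in\HH$ and random $\bd$, we must find a partition in which all the $z(I)$ are small.
\item Lemma \ref{lemabsorb} shows that a reserve of opposite pairs absorbs any small zero-sum family. Proposition \ref{propdealers} shows that random cash creates such a reserve.
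\item Theorems \ref{thmsettle}, \ref{thmsorte} and \ref{thmphase}(iii) follow.
\item For the constant $1/2$ we first balance the clusters as well as possible without cash. We correct them with small equal amounts, and only then use the reserve.
\item For pairs we use a smooth profile of cash positions and match by rank.
\end{enumerate}

\subsection{From surpluses to utility}

\begin{lemma}\label{lemutility}
Let $\bY_0\in\B(\bI)$ be bounded, with sum $A$. Put $\mathbf e:=\bY_0-\widehat\bY$ and suppose that
\[
\mathcal E:=\frac1\alpha\sum_nE_{\hQ}[\psi(\alpha e^n)]<\infty .
\]
Then (a) and (b) of Theorem \ref{thmsorte} hold with $\mathcal E$ in place of $\varepsilon_N$. Moreover,
\begin{equation}\label{equalshare}
\sum_n\E[u_n(X^n+Y_0^n+\mathcal E/N)]\geq\pi(A).
\end{equation}
\end{lemma}

\begin{proof}
Fix $n$ and $w\in\R$, and let $l(h):=\log u_n'(w)-\log u_n'(w+h)$. Then $0<l'\leq\alpha$ and
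\[
\frac{u_n(w)+u_n'(w)h-u_n(w+h)}{u_n'(w)}=\int_0^h\big(1-e^{-l(t)}\big)\,\dd t .
\]
The integrand has the sign of $t$. Inserting the factor $l'(t)/\alpha\leq1$, or using $|l(t)|\leq\alpha|t|$, we obtain
\begin{equation}\label{twosided}
\frac{\psi(l(h))}\alpha\leq\frac{u_n(w)+u_n'(w)h-u_n(w+h)}{u_n'(w)}\leq\frac{\psi(\alpha h)}\alpha .
\end{equation}
Put $m_n:=E_{\hQ}[\exp(-\alpha e^n)]$. Since $e([N])=0$, we have $\sum_nm_n=N+\alpha\mathcal E$. The right inequality in \eqref{twosided} and \eqref{foc} give, for $t\in\R$,
\begin{equation}\label{gain}
\E[u_n(X^n+Y_0^n+t)]-\E[u_n(W^n)]\geq\frac{\widehat\lambda}\alpha\big(1-e^{-\alpha t}m_n\big).
\end{equation}
The right side is nonnegative for $t=t_n:=(m_n-1)/\alpha$, and $\sum_nt_n=\mathcal E$. This proves (a). Summing \eqref{gain} with $t=\mathcal E/N$ proves \eqref{equalshare}. Summing it with $t=0$ gives
\begin{equation}\label{gap}
\pi(A)-\pi_{\B(\bI)}(A)\leq\widehat\lambda\,\mathcal E .
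\end{equation}
Now let $\bY,\mathbf Q,\lambda$ belong to the SORTE for $\B(\bI)$. Apply the left inequality in \eqref{twosided} with $w=W^n$ and $h=Y^n-\widehat Y^n$. By \eqref{foc}, $l(h)$ equals
\[
l^n:=\log(\widehat\lambda/\lambda)+\log(\dd\hQ/\dd Q^n).
\]
Multiply by $u_n'(W^n)=\widehat\lambda\,\dd\hQ/\dd P$ and sum over $n$. The linear terms cancel in every scenario, so
\[
\pi(A)-\pi_{\B(\bI)}(A)\geq\frac{\widehat\lambda}\alpha\sum_nE_{\hQ}[\psi(l^n)]
=\frac{\widehat\lambda}\alpha\sum_n\Big(H(\hQ,Q^n)+\psi\big(\log(\widehat\lambda/\lambda)\big)\Big).
\]
Since $\psi\geq0$, (b) follows from \eqref{gap}.
\end{proof}

For $\bz\in\R^N$ let $V_k(\bz)$ be the minimum of $\sum_Iz(I)^2/|I|$ over the partitions of $[N]$ whose sets satisfy $|I|\leq k$ and $|\bar z_I|\leq1$. We set $V_k(\bz):=\infty$ if there is no such partition.

\begin{corollary}\label{coraverage}
Let $\bd$ be a random vector under $\mathsf P$, with $d([N])=0$ and $\frac1N\sum_n|d^n|\leq L$. Then
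\[
\Delta_N(k,L)\leq C\sup_{\by\in\HH}\mathsf E[V_k(\bd-\by)].
\]
\end{corollary}

\begin{proof}
Fix a system. By Fubini's theorem there is a realization of $\bd$ for which $E_{\hQ}[V_k(\bd-\widehat\by)]$ is at most the supremum, which we may assume finite. Let $\bI(\omega)$ be the first optimal partition for $\bz=\bd-\widehat\by(\omega)$ in some fixed enumeration. Put $Y_0^n:=\widehat Y^n+\bar z_I$ for $n\in I\in\bI$. Then \eqref{clearing} holds with $\mathbf b=\widehat{\mathbf a}+\bd$. As $\psi(\alpha x)\leq Cx^2$ on $[-1,1]$, the claim follows from \eqref{equalshare}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thmphase}(i) and (ii)]
Take $\bd=\mathbf0$. Cut an ordering of the agents into $\lceil N/k\rceil$ consecutive sets whose sizes differ by at most one. These sizes lie between $k/3$ and $k$.

For (ii), use the ordering of Lemma \ref{lemorder}. Then $|y(I)|\leq2$ for every set, and $V_k(-\by)\leq24N/k^2$.

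For (i), use a uniformly random ordering. Then $\mathsf E[y(I)^2]\leq|I|$, because the mixed terms have nonpositive mean. Hence $\mathsf E[\sum_Iy(I)^2/|I|]\leq\lceil N/k\rceil$. We conclude as in Corollary \ref{coraverage}, applying Fubini's theorem to the partition.
\end{proof}

\subsection{Absorption}

\begin{lemma}\label{lemabsorb}
Let $m\geq4$ and $M\geq31$ be integers. Consider a finite family of integers in $[-3M/2,3M/2]$ with sum zero. Suppose that it consists of $t$ \emph{free} elements and, for each $j=1,\dots,M$, of $p_j\leq m$ \emph{reserve pairs} $\{j,-j\}$. Put $p:=\sum_j(m-p_j)$ and assume
\begin{equation}\label{reserve}
p+4t\leq\frac{(m-3)M}{20}.
\end{equation}
Then the family can be partitioned into zero-sum sets of at most three elements, each containing at most one free element.
\end{lemma}

\begin{proof}
We remove zero-sum sets step by step. Each step uses at most four reserve pairs and lowers the number of free elements. The free elements always have sum zero.

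Call a level $j$ \emph{scarce} if fewer than four of its pairs remain. At most $4t$ pairs are ever used. By \eqref{reserve}, there are therefore never more than $M/20$ scarce levels.

A free element equal to zero is removed as a singleton. If there is none, let $u$ be a free element of largest modulus. By symmetry we may assume $u<0$.

Suppose first that there are two positive free elements $v$ and $w$. The points $0,u,-v,u+w$ lie in $[u,0]$. Hence, for each integer $x\in[-M,M+u]$, the numbers
\begin{equation}\label{four}
x,\qquad u-x,\qquad v+x,\qquad u+w-x
\end{equation}
lie in $[-M,M]$. There are at least $M/2+1$ such $x$. For at most $4(1+M/10)<M/2+1$ of them, one of the numbers in \eqref{four} is zero or has a scarce modulus. Choose any other $x$, and take four distinct reserve pairs with the moduli in \eqref{four}. Remove the triples
\[
\{u,\,-x,\,x-u\},\qquad\{v,\,x,\,-v-x\},\qquad\{w,\,u-x,\,x-u-w\},
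\]
and declare the two unused elements $v+x$ and $u+w-x$ free. Three free elements have been replaced by two.

If there is only one positive free element, then the free elements are $u$ and $-u$. Choose $x$ in the same way for the first two numbers in \eqref{four}, and remove $\{u,-x,x-u\}$ and $\{-u,x,u-x\}$.

When no free element is left, the remaining reserve pairs complete the partition. In each triple, two elements come directly from the reserve, so at most one was free at the start.
\end{proof}

From now on $K:=2000$. For even $D$, \emph{dealer cash} is the random vector given by
\[
d^{2i-1}=-d^{2i}=U_i,\qquad i=1,\dots,D/2,
\]
where the $U_i$ are independent and uniform on $[-K,K]$. We call $2i-1$ and $2i$ \emph{partners}.

\begin{proposition}\label{propdealers}
There are absolute constants $D_0$ and $C_2$ such that the following holds. Let $D\geq D_0$ be even, let $y^1,\dots,y^D\in[-1,1]$, and put $z^n:=d^n-y^n$, where $\bd$ is dealer cash. With probability at least $1-e^{-D/K^2}$, the $z^n$ have this property:

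whenever $w^1,\dots,w^J$ satisfy $J\leq D/K$, $|w^j|\leq5K/4$ and $\sum_nz^n+\sum_jw^j=0$, these $D+J$ numbers can be partitioned into sets of at most three, each containing at most one $w^j$ and having a sum of modulus at most $C_2/D$.
\end{proposition}

\begin{proof}
\textbf{STEP 1 (the reserve).} Put $m:=2K^2$ and $h:=2Km/D$. The \emph{code} of a real number $x$ is $\lfloor x/h+1/2\rfloor$. Let $M$ be the largest integer with $(M+1/2)h\leq K-1$. Then
\begin{equation}\label{mM}
D-D/K-3m\leq2mM\leq D .
\end{equation}
Let $n_j$ be the number of $z^n$ with code $j$. Each $z^n$ is uniform on an interval of length $2K$ that contains $[-K+1,K-1]$. Hence $\mathsf E[n_j]=m$ for $|j|\leq M$. Since $n_j$ is a sum of independent variables with values in $\{0,1,2\}$, its variance is at most $2m$.

Put $p_j:=\min(m,n_j,n_{-j})$ and $p:=\sum_{j=1}^M(m-p_j)$. Then
\[
\mathsf E[p]\leq\sum_{j=1}^M\mathsf E\big[|n_j-m|+|n_{-j}-m|\big]\leq2M\sqrt{2m}\leq D/K .
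\]
Changing one $U_i$ changes $p$ by at most $2$. By Lemma \ref{lemconc}(i), $p\leq2D/K$ with probability at least $1-e^{-D/K^2}$. We work on this event.

\textbf{STEP 2 (absorption).} Let the $w^j$ be given. The codes of all $D+J$ numbers have a sum of modulus at most $(D+J)/2\leq D$. Add $\lceil D/K\rceil$ dummy integers of modulus at most $K$ so that the sum becomes zero. Form $p_j$ reserve pairs at each level $j$ from the codes of the $z^n$, and declare everything else free. By \eqref{mM}, for large $D$ the number of free elements satisfies
\[
t\leq(D-2mM+2p)+J+\lceil D/K\rceil\leq7D/K+3m+1\leq8D/K .
\]
Thus $p+4t\leq34D/K=0.017D$, whereas $(m-3)M/20\geq0.02D$ for large $D$. Also $M\to\infty$ and $Mh\to K-1$ as $D\to\infty$. For large $D$, therefore, $M\geq31$ and all our integers have modulus at most $3M/2$.

Apply Lemma \ref{lemabsorb} and delete the dummies. Each set contained at most one dummy, so its true sum has modulus at most $(K+1)h=C_2/D$.
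\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem \ref{thmphase}(iii) and Theorem \ref{thmsettle}]
Let $k\geq3$ and let $N$ be large in terms of $k$. Let $D$ be the largest even integer not exceeding $\min(N,8KN/k)$. Give dealer cash to the first $D$ agents and none to the others. The liquidity is at most $KD/N\leq C_1/k$, where $C_1:=8K^2$.

Fix $\by\in\HH$ and put $J:=\lfloor D/K\rfloor$. Let $\bar y$ be the mean of the last $N-D$ coordinates, or zero if there are none. Then $|\bar y|\leq1$ and $(N-D)|\bar y|\leq D$. Order these agents by applying Lemma \ref{lemorder} to the numbers $y^n-\bar y\in[-2,2]$. Cut the ordering into $J$ consecutive blocks, possibly empty, whose sizes differ by at most one. The surplus $w^j$ of a block satisfies
\[
|w^j|\leq4+\Big(\frac{N-D}J+1\Big)|\bar y|\leq5+\frac DJ\leq\frac{5K}4 .
\]
Each block has at most $k-2$ members. Indeed, if $k\leq8K$ then $N-D\leq1$, and otherwise $J\geq7N/k$.

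By Proposition \ref{propdealers}, with probability at least $1-e^{-D/K^2}$ there is a partition of $[N]$ into at most $2D$ sets with
\begin{equation}\label{goodpartition}
|I|\leq k,\qquad|z(I)|\leq C_2/D .
\end{equation}
In every case we may instead match each dealer with its partner and leave the others alone, which shows $V_k(\bz)\leq N$. Hence
\[
\mathsf E[V_k(\bz)]\leq2C_2^2/D+Ne^{-D/K^2}\leq Ck/N,
\]
and Corollary \ref{coraverage} proves (iii).

For Theorem \ref{thmsettle} we may assume $R=1$. Take $k=3$, so that $D\geq N-1$. By Fubini's theorem there is a realization of $\bd$ such that the event $F$ on which $\bd-\by$ has no partition satisfying \eqref{goodpartition} has $Q(F)\leq e^{-D/K^2}$. On $F^c$ let $\bI$ be the first such partition, and put $\widetilde y^n:=y^n+\bar z_I$ for $n\in I$. On $F$ match partners and put $\widetilde\by:=\mathbf0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsorte}]
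Apply Theorem \ref{thmsettle} to $\widehat\by$ and $\hQ$. Then apply Lemma \ref{lemutility} to $\bY_0:=\widehat{\mathbf a}+\widetilde\by$, which satisfies \eqref{clearing} with $\mathbf b=\widehat{\mathbf a}+\bd$. We have $|e^n|\leq C_0R/N$ on $F^c$ and $|e^n|\leq R$ on $F$. Therefore
\[
\mathcal E\leq C(\alpha,R)\,N\big(N^{-2}+e^{-N/C_0}\big)\leq C(\alpha,R)/N .
\]
In the unbounded case put $R:=3\alpha^{-1}\log N$ and $G:=\{\max_n|\widehat y^n|>R\}$. Then $\hQ(G)\leq BN^{-5}$. Apply Theorem \ref{thmsettle} to $\widehat\by1_{G^c}$, define $\bY_0$ as before, and let $r:=C_0R/N$. Note that $\alpha r\leq3C_0$. We have $|e^n|\leq r$ outside $F\cup G$, and $|e^n|\leq|\widehat y^n|+r$ on $F\cup G$. Since $\psi(x)\leq e^{|x|}$, the Cauchy--Schwarz inequality gives
\[
\mathcal E\leq CNr^2+CN\sqrt{B\,\hQ(F\cup G)}\leq C(\alpha,B)\frac{\log^2N}N .\qedhere
\]
\end{proof}

\begin{remark}
The event $F$ in Theorem \ref{thmsettle} cannot be dropped. Let $N\geq20$ and choose $\theta\in[1/5,1/4]$ with $N\theta\in\mathbb Z$. For any zero-sum $\bd$, the fractional parts of the $d^n-\theta$ add up to an integer. Subtracting $1$ from that many of them gives a point $\by\in\HH$ with all $z^n\in\theta+\mathbb Z$. At this point $|z(I)|\geq1/5$ whenever $1\leq|I|\leq3$. Thus, for large $N$, $F$ has positive probability if the payments have full support in $\HH$.
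\end{remark}

\subsection{The critical liquidity}

\begin{proof}[Proof of Theorem \ref{thmphase}(iv)]
Fix $\varepsilon\in(0,1/100)$ with $62\varepsilon\leq\eta$. Put $\beta:=\varepsilon/K^2$ and $\gamma:=\beta^2$, and let $q,g$ be as in Lemma \ref{lemneutral}. We take $k$ large in terms of $\varepsilon$, then $N$ large in terms of $k$ and $\varepsilon$, and we write $\mu:=N/k$.

\textbf{STEP 1 (the cash).} Put
\[
S_1:=\lceil(1/4+10\varepsilon)\mu/\beta\rceil,\qquad D:=2\lceil5K\mu\rceil,\qquad S:=2S_1+D\leq\mu/\beta .
\]
There are $S$ cash \emph{holders}. Of these, $S_1$ hold $\beta$, $S_1$ hold $-\beta$, and $D$ dealers hold $\beta$ times dealer cash. The roles are assigned to the agents by a uniformly random permutation, independent of the $U_i$. Then $d([N])=0$ and
\[
\sum_n|d^n|\leq2S_1\beta+DK\beta\leq(1/2+31\varepsilon)\mu .
\]
So the liquidity is at most $(1+\eta)/(2k)$. Matching holders of opposite amounts shows that $V_k(\bd-\by)\leq N$ always.

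\textbf{STEP 2 (neutralizing the holders).} Fix $\by\in\HH$ and the groups of Lemma \ref{lemneutral}. Call a holder \emph{bad} if it lies in no group, or if its group contains another holder. A given holder is bad with probability at most $\gamma+q/N+gS/N\leq3\gamma$. The expected number of bad holders is thus at most $3\gamma S\leq3\beta\mu$. A transposition changes this number by at most $3$. By Lemma \ref{lemconc}(ii), it is at most $\varepsilon\mu/2$, except with probability exponentially small in $N$. Fix such an assignment of roles.

Discard the bad holders and the partners of bad dealers, at most $\varepsilon\mu$ agents in all. Every other holder forms a \emph{unit} together with its group. A unit has at most $g$ members, and its surplus differs from the cash of its holder by at most $\gamma$. We call the units with cash $\pm\beta$ \emph{coins}. The dealer units come in couples of partners, and their number is $D'\geq9K\mu$.

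\textbf{STEP 3 (blocks).} The agents that are neither discarded nor in a unit hold no cash. Their payments have a sum of modulus at most $\gamma S+\varepsilon\mu\leq2\varepsilon\mu$. Apply Lemma \ref{lemfarey} to them, with block size $k':=\lceil(1-\varepsilon)k\rceil+1$ and $\delta\leq\varepsilon/(4k)$. We obtain at most $3\mu$ blocks, whose surpluses have moduli at most $3$ and total modulus at most $(1/2+4\varepsilon)\mu$.

Make each discarded agent a further block; its surplus has modulus at most $2$. Add empty blocks until there are $J:=\lceil4\mu\rceil$ blocks. Their surpluses have total modulus at most $(1/2+6\varepsilon)\mu$, and their sum has modulus at most $4\varepsilon\mu$. Hence the positive parts, and also the negative parts, add up to at most $(1/4+5\varepsilon)\mu$.

\textbf{STEP 4 (coins).} As long as the surplus of a block has modulus above $2\beta$, attach to it a coin of the opposite sign. This never changes the sign of the surplus, and each block receives at most $4/\beta$ coins. The coins suffice, because
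\[
(S_1-\varepsilon\mu)(\beta-\gamma)\geq(1/4+5\varepsilon)\mu .
\]
Distribute the remaining coins of each sign among the blocks as evenly as possible. Each block receives at most $1/\beta$ more coins of each sign.

Let $w^1,\dots,w^J$ be the resulting surpluses. Each is the sum of three terms: a remainder of modulus at most $2\beta$, the cash of the coins from the second round, and an error of modulus at most $2\gamma/\beta=2\beta$. The cash terms of two blocks differ by at most $2\beta$, so $|w^i-w^j|\leq10\beta$. Moreover, $\sum_jw^j$ is minus the total surplus of the dealer units, which has modulus at most $\gamma S\leq\beta J$. Therefore $|w^j|\leq11\beta$ for all $j$.

\textbf{STEP 5 (conclusion).} We have $J\leq D'/K$, and the $U_i$ are independent of the roles. Divide all amounts by $\beta$ and apply Proposition \ref{propdealers} to the dealer units and the $w^j$. Except with exponentially small probability, we get a partition of $[N]$ with
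\[
|z(I)|\leq C_2\beta/D'=O(1/N),\qquad|I|\leq k'+(6/\beta+3)g\leq k .
\]
Hence $\mathsf E[V_k(\bd-\by)]=O(1/N)$ uniformly in $\by$, and Corollary \ref{coraverage} applies.
\end{proof}

\subsection{Pairs}

\begin{proof}[Proof of the upper bound in Theorem \ref{thmpairs}]
For $L<1$ use Theorem \ref{thmphase}(ii). Otherwise put $\ell:=\min(L,N^{1/5})$. By Corollary \ref{coraverage}, it suffices to find a random zero-sum $\bd$ with $|d^n|\leq\ell$ such that $\mathsf E[V_2(\bd-\by)]\leq CN/\ell^4$ for all $\by\in\HH$.

\textbf{STEP 1 (the cash and the pairs).} Let $G$ be $N$ times the distribution function of the density on $[-\ell,\ell]$ proportional to $(\ell^2-t^2)^4$. For $|t|\leq\ell$,
\begin{equation}\label{profile}
c\,\frac{N(\ell-|t|)^4}{\ell^5}\leq G'(t)\leq C\,\frac{N(\ell-|t|)^4}{\ell^5},\qquad|G'''(t)|\leq C\,\frac{N(\ell-|t|)^2}{\ell^5}.
\end{equation}
Define $q_i$ by $G(q_i)=i-1/2$, so that $q_{N+1-i}=-q_i$. Put $d^{\tau(i)}:=q_i$, where $\tau$ is a uniformly random permutation.

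Fix $\by\in\HH$ and let $z_{(1)}\leq\dots\leq z_{(N)}$ be the ordered surpluses. Then $|z_{(i)}-q_i|\leq1$. Pair rank $i$ with rank $N+1-i$; a middle rank stays alone. The numbers $\epsilon_i:=z_{(i)}+z_{(N+1-i)}$ have modulus at most $2$, and $V_2(\bz)\leq\frac14\sum_i\epsilon_i^2$.

\textbf{STEP 2 (a symmetric approximation).} Put
\[
F(t):=\#\{n\mid z^n\leq t\}=\sum_j1_{\{q_j\leq t+y^{\tau(j)}\}},\qquad
\Gamma(t):=\frac1{2N}\sum_n\big(G(t+y^n)+G(t-y^n)\big).
\]
Then $\Gamma(-t)=N-\Gamma(t)$ and $G(t-1)\leq\Gamma(t)\leq G(t+1)$. The number of $q_j\leq t$ differs from $G(t)$ by at most $1/2$. Hence $\mathsf E[F(t)]$ is within $1/2$ of $\frac1N\sum_nG(t+y^n)$. Taylor's formula and $y([N])=0$ yield
\begin{equation}\label{bias}
|\mathsf E[F(t)]-\Gamma(t)|\leq\frac12+\frac16\sup_{[t-1,t+1]}|G'''| .
\end{equation}

\textbf{STEP 3 (order statistics).} Put $\delta_i:=\ell-|q_i|$ and suppose $\delta_i\geq10$. Let $m_i:=N\delta_i^4/\ell^5$, so that $m_i\geq\delta_i^4$. By \eqref{profile}, on $[q_i-5,q_i+5]$ we have $cm_i\leq G'\leq Cm_i$ and $|G'''|\leq Cm_i\delta_i^{-2}$. In particular $\Gamma'\geq cm_i$ on $[q_i-4,q_i+4]$. So there is a unique $\zeta_i$ with $\Gamma(\zeta_i)=i-1/2$. It satisfies
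\[
|\zeta_i-q_i|\leq1,\qquad|z_{(i)}-\zeta_i|\leq2,\qquad\zeta_{N+1-i}=-\zeta_i .
\]
Let $0<x\leq2$. If $z_{(i)}>\zeta_i+x$, then $F(\zeta_i+x)\leq i-1$. If $z_{(i)}<\zeta_i-x$, then $F(\zeta_i-x)\geq i$. In either case \eqref{bias} gives, at the corresponding point $t=\zeta_i\pm x$,
\[
|F(t)-\mathsf E[F(t)]|\geq m_i\big(cx-C\delta_i^{-2}\big).
\]
Only the terms of $F(t)$ with $|q_j-t|\leq1$ are random, and there are at most $Cm_i$ of them. A transposition changes $F(t)$ by at most $2$. Lemma \ref{lemconc}(ii) now shows, for a suitable constant $C'$, that
\[
\mathsf P(|z_{(i)}-\zeta_i|>x)\leq4\exp(-cm_ix^2)\qquad\text{for }x\geq C'\delta_i^{-2}.
\]
Therefore $\mathsf E[(z_{(i)}-\zeta_i)^2]\leq C(\delta_i^{-4}+m_i^{-1})\leq C\delta_i^{-4}$. The same holds for the index $N+1-i$, so $\mathsf E[\epsilon_i^2]\leq C\delta_i^{-4}$.

\textbf{STEP 4 (summation).} We use \eqref{profile} and $N/\ell^5\geq1$. At most $CN/\ell^5$ indices have $\delta_i<10$. For each integer $r\in[10,\ell]$, at most $CNr^4/\ell^5$ indices have $\delta_i\in[r,r+1)$. Hence $\sum_i\mathsf E[\epsilon_i^2]\leq CN/\ell^4$.
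\end{proof}

\section{Exponential Case}\label{secexp}

Let $u_n(x):=1-e^{-\alpha x}$ for all $n$, and let $A:=0$. Let $\by$ be a random vector with values in $\HH$ and mean zero, and put $\mathbf X:=-\by$. In the unconstrained SORTE every agent has wealth zero, so that
\[
\widehat\bY=\widehat\by=\by,\qquad\hQ=P,\qquad\widehat{\mathbf a}=\mathbf0,\qquad\pi(0)=0 .
\]
All lower bounds come from systems of this form.

\begin{lemma}\label{lemlower}
Let $s,\bI,\bd,\bY$ be as in Definition \ref{defcost}. Put $\bz:=\bd-\by$ and $T:=\E[\sum_{I\in\bI}|I|\,\chi(\bar z_I)]$. Then
\[
s\geq c\min(N,T),\qquad\E\Big[\sum_{I\in\bI}|z(I)|\Big]\leq\sqrt{NT}+T .
\]
\end{lemma}

\begin{proof}
For the first inequality we may assume $s\leq N$. Put $e^n:=Y^n-y^n-s/N$. Then $e(I)=z(I)$ for $I\in\bI$, and $e([N])=0$. The condition on the utilities reads $\sum_n\E[\exp(-\alpha e^n)]\leq Ne^{\alpha s/N}$. Hence
\[
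\sum_n\E[\psi(\alpha e^n)]\leq N(e^{\alpha s/N}-1)\leq Cs .
\]
Now apply Jensen's inequality in each cluster, together with $\psi(\alpha x)\geq c\chi(x)$. The second inequality follows from $|x|\leq\sqrt{\chi(x)}+\chi(x)$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Fixed clusters and low liquidity}

\begin{proof}[Proof of the lower bound in Theorem \ref{thmphase}(i)]
Let the $\xi^n$ be independent and uniform on $\{-1/2,1/2\}$, and put $y^n:=\xi^n-\bar\xi_{[N]}$. For a fixed set $I$ with $|I|\leq N/2$, the variance of $\bar z_I$ is $\frac14(1/|I|-1/N)\geq1/(8|I|)$. If $|\bar d_I|\leq2$, then $\chi(\bar z_I)\geq\bar z_I^2/3$. Otherwise $\chi(\bar z_I)\geq1$. Each cluster thus contributes at least $1/24$ to $T$, and there are at least $N/k$ clusters.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thmphase}(ii)]
Put $\theta:=\lfloor N/(2k)\rfloor/N$. Let a uniformly random set $S$ of $\theta N$ agents have a unit claim, that is, $y^n:=1_{\{n\in S\}}-\theta$. If $|I|\leq k$, then $y(I)\in-\theta|I|+\mathbb Z$ and $\theta|I|\leq1/2$, so $|y(I)|\geq\theta|I|$. Hence $\sum_I|z(I)|\geq N(\theta-L)$ in every scenario. For large $N$ we have $\theta>L$, and Lemma \ref{lemlower} gives $T\geq N(\theta-L)^2/4$. Finally, $\theta\to1/(2k)$ as $N\to\infty$.
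\end{proof}

\subsection{Pairs and uncertain skewness}

\begin{proof}[Proof of the lower bound in Theorem \ref{thmpairs}]
Let $\eta^1,\dots,\eta^N$ be independent, equal to $2/3$ with probability $1/3$ and to $-1/3$ otherwise. Let $\sigma$ be an independent fair sign. Put
\[
\xi^n:=\sigma\eta^n,\qquad y^n:=\bar\xi_{[N]}-\xi^n .
\]
Let $s,\bI,\bd,\bY$ be as in Definition \ref{defcost}, with $k=2$. Set $w^n:=d^n+\xi^n$ and $T':=\E[\sum_I\chi(w(I))]$. Since $w(I)=|I|(\bar z_I+\bar\xi_{[N]})$, we have $\chi(w(I))\leq16(\chi(\bar z_I)+\bar\xi_{[N]}^2)$. Therefore
\begin{equation}\label{TT}
T'\leq16(T+1).
\end{equation}
We use the pairing only through the following fact. If $f$ is odd and $1$-Lipschitz, then
\begin{equation}\label{odd}
\Big|\sum_{n\in I}f(w^n)\Big|\leq|w(I)|\qquad\text{whenever }|I|\leq2 .
\end{equation}
For integers $j\geq0$ let $n_j$ be the number of agents with $|d^n|\in[j,j+1)$, and let $\nu:=\max_jn_j$.

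\textbf{STEP 1 (dispersed cash is costly).} For $j\geq1$ let $f_j$ be the odd function equal to $(3-|x-j-2|)^+$ for $x\geq0$. Put $G_j:=\sum_nf_j(w^n)$. Given $\sigma$, the terms of $G_j$ are independent. If $|d^n|\in[j,j+1)$, then $f_j(w^n)=f_j(d^n)+\xi^n$, which has conditional variance $2/9$. Hence $\E[G_j^2]\geq2n_j/9$.

Only the agents in $A_j:=\{n\mid j-2\leq|d^n|<j+6\}$ contribute to $G_j$, and $|A_j|\leq8\nu$. By \eqref{odd} and $|f_j|\leq3$, the square of the contribution of a cluster is at most $\min(w(I)^2,36)\leq6\chi(w(I))$. The Cauchy--Schwarz inequality gives
\[
G_j^2\leq48\nu\sum_{I\cap A_j\neq\emptyset}\chi(w(I)).
\]
A cluster meets at most $16$ of the sets $A_j$. Summing over $j\geq1$ and using $n_0\leq\nu$, we get
\begin{equation}\label{step1}
N\leq C\nu\,(T'+1).
\end{equation}

\textbf{STEP 2 (concentrated cash is costly).} Suppose $T'\leq N$. As in Lemma \ref{lemlower}, $\E[\sum_I|w(I)|]\leq2\sqrt{NT'}$. For $0<t\leq1$,
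\[
\E[\sigma\sin(tw^n)]=\cos(td^n)\,\E[\sin(t\eta^1)],\qquad
|\E[\sin(t\eta^1)]|=\tfrac23\sin\tfrac t3\,\big(1-\cos\tfrac t3\big)\geq ct^3 .
\]
Applying \eqref{odd} to $f(x)=\sin(tx)/t$, we conclude that
\[
\Big|\sum_n\cos(td^n)\Big|\leq\min\big(N,\,Ct^{-2}\sqrt{NT'}\big).
\]
The Fej\'er kernel $\varphi(x):=\int_0^1(1-t)\cos(tx)\,\dd t=(1-\cos x)/x^2$ is nonnegative, and it is at least $1/3$ on $[-1,1]$. Hence, for every $j$,
\[
\frac{n_j}3\leq\sum_n\big(\varphi(d^n-j)+\varphi(d^n+j)\big)
=2\int_0^1(1-t)\cos(tj)\sum_n\cos(td^n)\,\dd t .
\]
Since $\int_0^\infty\min(N,bt^{-2})\,\dd t=2\sqrt{Nb}$, it follows that
\begin{equation}\label{step2}
\nu\leq CN^{3/4}(T')^{1/4}.
\end{equation}
This inequality is trivial if $T'>N$.

\textbf{Conclusion.} From \eqref{step1} and \eqref{step2} we obtain $T'+1\geq cN^{1/5}$. If $L<\infty$, at least half of the agents have $|d^n|\leq2L$. Then $\nu\geq N/(4L+2)$, and \eqref{step2} gives $T'\geq cN/(1+L)^4$. The constants here are absolute. By \eqref{TT}, $T\geq c(N^{1/5}+N(1+L)^{-4})$ once $N$ exceeds an absolute constant. Lemma \ref{lemlower} completes the proof.
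\end{proof}

\begin{remark}\label{remgap}
With clusters of three, some subsidy is still needed. Let $N\geq6$, let the $\xi^n$ be independent and uniform on $[0,1]$, and put $y^n:=\xi^n-\bar\xi_{[N]}$. For $1\leq|I|\leq3$, the variable $z(I)$ has a density bounded by $2$. An agent belongs to at most $N^2$ such sets. With probability at least $1/2$, all of them have $|z(I)|\geq1/(8N^2)$. Hence $T\geq cN^{-3}$, and $\Delta_N(3,\infty)\geq cN^{-3}$.
\end{remark}

\appendix

\section{Appendix}

\subsection{Balancing without cash}

The first lemma is the one dimensional case of Steinitz's rearrangement lemma.

\begin{lemma}\label{lemorder}
Finitely many numbers in $[-r,r]$ with sum zero can be ordered so that all partial sums lie in $[-r,r]$.
\end{lemma}

\begin{proof}
If the current partial sum is nonzero, some unused number has the opposite sign; take it next. Otherwise take any unused number.
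\end{proof}

\begin{lemma}\label{lemneutral}
Let $\gamma\in(0,1)$, $q:=\lceil2/\gamma\rceil$ and $g:=\lceil q/\gamma\rceil$. For $\by\in\HH$, all but at most $\gamma N+q$ indices can be partitioned into groups with $|I|\leq g$ and $|y(I)|\leq\gamma$.
\end{lemma}

\begin{proof}
Order the coordinates by Lemma \ref{lemorder}, and let $s_0,\dots,s_N$ be the partial sums. Split $[-1,1]$ into $q$ cells of length at most $\gamma$. Split the ordering into $\lceil N/g\rceil$ windows of at most $g$ terms.

Consider a window with terms $i_0+1,\dots,i_1$, and start at $i=i_0$. Let $j\leq i_1$ be the last index for which $s_j$ lies in the cell of $s_i$. If $j>i$, the terms $i+1,\dots,j$ form a group. If $j<i_1$, omit the term $j+1$ and restart at $i=j+1$. Successive starting points lie in distinct cells, so at most $q$ terms of the window are omitted.
\end{proof}

\begin{lemma}\label{lemfarey}
Let $k\geq2$, and let $1/\delta\geq k$ be an integer. Any family of at most $N$ numbers $y^n\in[-1,1]$ with sum $s$ can be partitioned into blocks with $|I|\leq k$ and $|y(I)|\leq3$, such that
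\[
\Sigma:=\sum_I|y(I)|\leq|s|+\frac N{2(k-1)}+2\delta N+\frac{2k}{\delta^2}
\]
and the number of blocks is at most $2N/k+\Sigma+1$.
\end{lemma}

\begin{proof}
Round the numbers to the nearest multiple of $\delta$, and consider the counting measure of the rounded values. Repeatedly subtract from it a measure of mean zero carried by two points $a>0>-b$, each time exhausting one atom. After at most $\delta^{-2}$ subtractions the remainder is carried by $[0,1]$ or by $[-1,0]$. Its first absolute moment is then at most $|s|+\delta N$.

Consider one of the two point measures. Let $\mu$ be its mass and $p:=b/(a+b)$ the share of the atom $a$. Let $r/l\leq p\leq r'/l'$ be consecutive Farey fractions of order $k$. Then $r'/l'-r/l=1/(ll')$ and $l+l'>k$; see \cite[Chapter III]{HW}. Write $p=\theta r/l+(1-\theta)r'/l'$.

Form $\lfloor\theta\mu/l\rfloor$ blocks consisting of $r$ copies of $a$ and $l-r$ copies of $-b$. Form $\lfloor(1-\theta)\mu/l'\rfloor$ blocks in the same way from $r'$ and $l'$. These blocks use no more than the available mass of either atom, and they leave a mass of at most $2k$. Their means are $-(a+b)(1-\theta)/(ll')$ and $(a+b)\theta/(ll')$. So each sum has modulus at most $2$, and the moduli add up to at most
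\[
\mu\,\frac{2\theta(1-\theta)(a+b)}{ll'}\leq\mu\,\frac{a+b}{2ll'}\leq\frac\mu{2(k-1)} .
\]
To check the last inequality, suppose first that $l,l'\geq2$. Then $ll'\geq2(l+l'-2)\geq2(k-1)$, while $a+b\leq2$. Otherwise $ll'=k$ and $\min(p,1-p)\leq1/k$. Since $(a+b)(1-p)=a$ and $(a+b)p=b$, we then have $a+b\leq k/(k-1)$.

Make all unused numbers singletons. Their rounded values have total modulus at most $|s|+\delta N+2k\delta^{-2}$. Undoing the rounding adds at most $\delta N$ to $\Sigma$ and at most $k\delta\leq1$ to each block.

Finally, as long as two blocks satisfy $|I|\leq k/2$ and $|y(I)|\leq1$, merge them. This does not increase $\Sigma$. At the end, all blocks but at most one have $|I|>k/2$ or $|y(I)|>1$, which bounds their number.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lemconc}
Let $t>0$.
\begin{enumerate}
\item[(i)] Let $f$ be a function of $r$ independent variables that changes by at most $b$ when one variable is changed. Then $\mathsf P(f\geq\mathsf E[f]+t)\leq\exp(-2t^2/(rb^2))$.
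\item[(ii)] Let $\tau$ be a uniformly random permutation of $[N]$. Let $f(\tau)$ depend only on the values of $\tau$ at $r$ given positions, and change by at most $b$ under any transposition. Then $\mathsf P(|f-\mathsf E[f]|\geq t)\leq2\exp(-t^2/(2rb^2))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is McDiarmid's inequality \cite{McD}. For (ii), reveal the $r$ values one at a time. The conditional laws of $\tau$ for two choices of the next value are images of each other under a transposition. The Doob martingale of $f$ therefore has increments of modulus at most $b$, and the Azuma--Hoeffding inequality applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BE} S.~Barman and F.~Echenique. The Edgeworth conjecture with small coalitions and approximate equilibria in large economies. \emph{Mathematics of Operations Research}, 48(1):313--331, 2023.

\bibitem{sorte} F.~Biagini, A.~Doldi, J.-P.~Fouque, M.~Frittelli, and T.~Meyer-Brandis. Systemic optimal risk transfer equilibrium. \emph{Mathematics and Financial Economics}, 15:233--274, 2021. Numbering follows arXiv:1907.04257.

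\bibitem{bffm} F.~Biagini, J.-P.~Fouque, M.~Frittelli, and T.~Meyer-Brandis. On fairness of systemic risk measures. \emph{Finance and Stochastics}, 24(2):513--564, 2020.

\bibitem{BL} S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Memoirs of the American Mathematical Society}, 261, 2019.

\bibitem{Borch} K.~Borch. Equilibrium in a reinsurance market. \emph{Econometrica}, 30(3):424--444, 1962.

\bibitem{Buhlmann} H.~B\"uhlmann. The general economic premium principle. \emph{ASTIN Bulletin}, 14(1):13--21, 1984.

\bibitem{Charpentier} A.~Charpentier, L.~Kouakou, M.~L\"owe, P.~Ratz, and F.~Vermet. Collaborative insurance sustainability and network structure. arXiv:2107.02764, 2021.

\bibitem{CR} P.-A.~Chiappori and P.~J.~Reny. Matching to share risk. \emph{Theoretical Economics}, 11(1):227--251, 2016.

\bibitem{CL} E.~G.~Coffman, Jr.\ and G.~S.~Lueker. \emph{Probabilistic Analysis of Packing and Partitioning Algorithms}. Wiley, 1991.

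\bibitem{DF} A.~Doldi and M.~Frittelli. Multivariate systemic optimal risk transfer equilibrium. arXiv:1912.12226, 2019.

\bibitem{Fogarty} H.~N.~Fogarty, S.-H.~Loke, N.~F.~Marshall, and E.~A.~Thomann. Optimal risk-sharing rules in network-based decentralized insurance. arXiv:2602.05155, 2026.

\bibitem{HKW} P.~J.~Hammond, M.~Kaneko, and M.~H.~Wooders. Continuum economies with finite coalitions: core, equilibria, and widespread externalities. \emph{Journal of Economic Theory}, 49(1):113--134, 1989.

\bibitem{HW} G.~H.~Hardy and E.~M.~Wright. \emph{An Introduction to the Theory of Numbers}. Oxford University Press, 6th edition, 2008.

\bibitem{KLS} T.~Knispel, R.~J.~A.~Laeven, and G.~Svindland. Robust optimal risk sharing and risk premia in expanding pools. \emph{Insurance: Mathematics and Economics}, 70:182--195, 2016.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

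\bibitem{MP} A.~M\"uyesser and A.~Pokrovskiy. A random Hall--Paige conjecture. arXiv:2204.09666, version of March 2023.

\bibitem{OS} J.~M.~Ostroy and R.~M.~Starr. Money and the decentralization of exchange. \emph{Econometrica}, 42(6):1093--1113, 1974.

\bibitem{PST} L.~Pomatto, P.~Strack, and O.~Tamuz. Stochastic dominance under independent noise. \emph{Journal of Political Economy}, 128(5):1877--1900, 2020.

\bibitem{PWW} G.~Puccetti, B.~Wang, and R.~Wang. Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. \emph{Insurance: Mathematics and Economics}, 53(3):821--828, 2013.

\bibitem{RRS} V.~R\"odl, A.~Ruci\'nski, and E.~Szemer\'edi. A Dirac-type theorem for 3-uniform hypergraphs. \emph{Combinatorics, Probability and Computing}, 15:229--251, 2006.

\bibitem{WW} B.~Wang and R.~Wang. The complete mixability and convex minimization problems with monotone marginal densities. \emph{Journal of Multivariate Analysis}, 102(10):1344--1360, 2011.

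\bibitem{Wang} R.~Wang. Current open questions in complete mixability. \emph{Probability Surveys}, 12:13--32, 2015.

\end{thebibliography}

\end{document}
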